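# Parallel, Distributed, and Quantum Shortest Paths with Nonlinear Edge Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashvinkumar et al. reduced single-source shortest paths (SSSP) with negative weights to SSSP with non-negative weights in parallel, distributed, and quantum models. We show that the same oracle solves two much larger classes of problems.

- **Nonlinear edges.** Each edge $e=(u,v)$ imposes $x_v\le f_e(x_u)$, where $f_e$ is an arbitrary nondecreasing 1-Lipschitz function on $\{0,\dots,U\}$. The functions may be nonconvex, and negative cycles are allowed. We compute the greatest solution exactly.
- **Two-variable convex constraints.** Each constraint confines two bounded real variables to a convex set. We find a point within $\varepsilon$ of every constraint, or report that the system is infeasible. This covers linear systems with two variables per inequality.

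Both reductions are Monte Carlo. The number of oracle calls is polylogarithmic in the input size and in $U$ or $1/\varepsilon$. Suppose there are $n$ variables and $m$ efficiently evaluable constraints. Up to such polylogarithmic factors, we obtain

- $m$ work and $n^{1/2+o(1)}$ span in the parallel model,
- $\sqrt n+D+n^{2/5+o(1)}D^{2/5}$ rounds in CONGEST with hop-diameter $D$, and
- $\sqrt{mn}$ quantum queries.

As a consequence, all minimum initial credits of a one-player energy game can be computed exactly in near-linear time. The main technical tool removes all negative cycles of a graph together, deleting only vertices whose value it can certify to be low.

## 1 Introduction

Distances from a source are the greatest solution of the inequalities $x_v\le x_u+w(u,v)$, once the value at the source is fixed. Many path problems have this form with another function in place of $t\mapsto t+w$.

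- In a one-player energy game, a battery must never run empty, and edges act by $t\mapsto\max\{0,t+w\}$.
- In a deterministic Markov decision process, edges act by $t\mapsto c+\gamma t$ with $0\le\gamma<1$.
- For bottleneck paths, edges act by $t\mapsto\max\{t,c\}$.

These functions, and their compositions, are nondecreasing and 1-Lipschitz. A second classical generalization keeps the constraints linear but allows arbitrary coefficients. It gives systems with two variables per inequality (2VPI).

For ordinary integer weights, negative edges cost only polylogarithmic factors. Bernstein, Nanongkai, and Wulff-Nilsen [BNW22] proved this sequentially. Ashvinkumar et al. [ABC+24] reduced the problem to $n^{o(1)}$ non-negative SSSP calls in parallel, distributed, and quantum models. Fischer et al. [FHL+25] lowered the overhead to polylogarithmic.

Published bounds for the generalizations are much larger, even sequentially. Chatterjee, Ibsen-Jensen, and Pavlogiannis [CIP15] compute all minimum initial credits in $O(n^2m)$ time and solve the decision version in $O(nm)$ time. Deterministic Markov decision processes with a common discount factor take $O(nm)$ time [MTZ10].

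Exact 2VPI feasibility takes $\tilde O(nm+n^{3/2}m^{3/4})$ time [Kar22], following [CM94, HN94]. At high accuracy, interior point methods solve the linear programs dual to 2VPI optimization in $\tilde O(m+n^{1.5})$ time [JKLS25], following [DS08]. For the related convex generalized flow problem, [TSF26] gives $\tilde O(m+n\sqrt m)$ time. In parallel, 2VPI can be solved in polylogarithmic time with quasi-polynomially many processors [LMR90].

Are these problems any harder than shortest paths with non-negative weights? We show that, up to polylogarithmic factors in the size and the precision, they are not.

**Main Results.** A *Lipschitz system* is a directed multigraph $G=(V,E)$, an integer $U\ge1$, and a nondecreasing 1-Lipschitz function $f_e:[0,U]\to[0,U]$ for each edge. A *solution* is a vector $x\in[0,U]^V$ with

$$x_v\le f_e(x_u)\qquad\text{for all }e=(u,v).$$

The solutions form a closed set that contains $0$ and is closed under coordinatewise maximum. Hence there is a greatest solution $x^*$. A source is modelled by a loop with a constant function. The system is *integral* if each $f_e$ maps integers to integers and is linear between consecutive integers.

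We call an algorithm an *SSSP reduction* if it consists of $\tilde O(1)$ non-negative SSSP computations and simple auxiliary steps (Definition 2.4). Here $\tilde O$ hides a polynomial in the precision parameter $L$ of the theorem at hand. We assume $m\ge n$ and $L\le n^{O(1)}$.

**Theorem 1.1 (Nonlinear edges).** *Let $0<\delta\le1$ and $L=\log(nmU/\delta)$. Consider a Lipschitz system whose functions can be evaluated to $O(L)$ bits in $\tilde O(1)$ time. There is an SSSP reduction that, with high probability, returns $x\in[0,U]^V$ with*

$$x\ge x^*-\delta\qquad\text{and}\qquad x_v\le f_e(x_u)+\delta\quad\text{for all }e=(u,v).$$

*For integral systems, it returns $x^*$ exactly.*

The Lipschitz condition is needed. Take one loop with $f(t)=\max\{0,t-1\}$ on the integers, except that $f(t_0)=t_0$ at a hidden point $t_0$. This function is nondecreasing and 2-Lipschitz. Finding $x^*=t_0$ classically takes $\Omega(U)$ evaluations. For convex constraints, however, no condition on slopes is needed.

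**Theorem 1.2 (Two-variable convex constraints).** *Let $0<\varepsilon\le1$ and $L=\log(nm/\varepsilon)$. Consider $m$ constraints $(x_i,x_j)\in C$ on $x\in[-1,1]^n$, where each $C\subseteq[-1,1]^2$ is closed and convex. Suppose we can test in $\tilde O(1)$ time whether $C$ meets an axis-parallel rectangle with $O(L)$-bit corners.*

*There is an SSSP reduction, on a graph with $2n$ vertices and $8m$ edges, that either reports infeasibility or returns an $x$ for which every pair $(x_i,x_j)$ is within $\ell_\infty$-distance $\varepsilon$ of its set. If the system is feasible, it returns such an $x$ with high probability.*

For an inequality $ax_i+bx_j\le c$ with $O(L)$-bit coefficients, the violation is at most $\varepsilon(|a|+|b|)$. Other bounded ranges are handled by rescaling. The theorem concerns approximate feasibility, and it does not optimize an objective.

**Theorem 1.3 (Implementations).** *The algorithms of Theorems 1.1 and 1.2 can be implemented with*

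1. *$\tilde O(m)$ work and $\tilde O(n^{1/2+o(1)})$ span;*
2. *$\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$ CONGEST rounds, when the variables are the nodes of a network of hop-diameter $D$ and constraints join neighbors; and*
3. *$\tilde O(\sqrt{mn})$ quantum queries to the incidence lists.*

These match, up to polylogarithmic factors, the bounds for non-negative SSSP that we plug in [CF23, RHM+23, DHHM06]. Any other parallel or distributed algorithm for SSSP with a virtual source can be substituted. Conversely, SSSP is an integral Lipschitz system, so the two problems are equivalent up to polylogarithmic factors. In particular, the quantum bound for Theorem 1.1 is optimal up to such factors [DHHM06].

### 1.1 Further Contributions

In a graph with integer weights, the *minimum initial credit* of $v$ is the least $c\ge0$ such that some infinite walk from $v$ has all prefix weights at least $-c$. It is $\infty$ if there is no such $c$.

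**Corollary 1.4.** *The following have SSSP reductions, and so can be computed within the bounds of Theorem 1.3.*

1. *The exact minimum initial credits of all vertices, for integer weights in $[-W,W]$, with $L=\log(nmW)$.*
2. *The values of a deterministic Markov decision process to additive error $\varepsilon$, for costs in $[-W,W]$ and edge-dependent discount factors in $[0,1-1/W]$, with $L=\log(nmW/\varepsilon)$.*

Both main theorems rest on Lemma 5.1, a version of the scaling step of [BNW22] that makes progress in graphs with arbitrarily many negative cycles.

### 1.2 Organization

Section 2 fixes the notation, and Section 3 explains the ideas. Sections 4–6 develop three subroutines, each using the previous one. Section 7 proves Theorem 1.1 and Corollary 1.4. Section 8 proves Theorem 1.2, and Section 9 proves Theorem 1.3.

## 2 Definitions and Preliminaries

Graphs may have loops and parallel edges. Walks may repeat vertices and may be empty. For edge lengths $\ell$, put $\ell^+=\max\{\ell,0\}$ and $\ell^-=\max\{-\ell,0\}$. Any function on edges extends to walks by summation. For a *price function* $\pi$ on vertices, put $\ell_\pi(u,v)=\ell(u,v)+\pi_u-\pi_v$.

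All computed numbers have $O(L)$ bits. We assume that $n$ exceeds a large constant. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$. Our algorithms make $n^{O(1)}$ subroutine calls, so we may assume that all calls succeed.

### 2.1 Shortest Paths with a Floor

**Definition 2.1.** A vector $q\in[-B,0]^V$ is *$B$-admissible* for $\ell$ if

$$q_v\le\max\{-B,\;q_u+\ell(e)\}\qquad\text{for all }e=(u,v).$$

Admissibility is preserved when lengths increase and when we pass to a subgraph.

**Lemma 2.2.** *Let $q$ be $B$-admissible for $\ell$, and let $P$ be a walk from $u$ to $v$.*

1. *$q_v\le\max\{q_u+\ell(P),\,-B+\max_S\ell(S)\}$, where $S$ ranges over the suffixes of $P$, including the empty one.*
2. *$q_v\le q_u+\ell^+(P)$.*
3. *If $\ell(P)\le-B$, then $q$ equals $-B$ at some vertex of $P$.*

*Proof.* The first two items follow by induction on the number of edges. For the third, suppose $q>-B$ along $P$. Summing the edge inequalities gives $q_v\le q_u+\ell(P)\le-B$, a contradiction. ∎

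### 2.2 Model of Computation

Each vertex stores $\tilde O(1)$ bits. An *edge rule* assigns to each edge a number or $\infty$. It is computed deterministically, in $\tilde O(1)$ time, from the edge's input and the states of its endpoints. Subgraphs are specified by edge rules. We use three kinds of steps.

- **Local step.** Each vertex learns the minimum of an edge rule over its incoming edges, or the minimum of a stored value over all vertices. It then updates its state.
- **Oracle step.** Given a non-negative integer edge rule and labels $\sigma_u\in\mathbb Z\cup\{\infty\}$, each vertex $v$ learns $\min_u(\sigma_u+\operatorname{dist}(u,v))$. After shifting the labels, this is non-negative SSSP from a virtual source.
- **Decomposition step.** We apply the following lemma to an edge rule.

**Lemma 2.3 (Low-diameter decomposition; [ABC+24, Sections 4 and 5], see also [FHL+25, Lemma 2.3]).** *There is an integer $\lambda=O(\log^2n)$ with the following property. Given non-negative integer lengths $a$ and an integer $d\ge1$, one can compute random ranks $\rho:V\to\{0,\dots,n^{O(1)}\}$ such that*

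- *vertices of equal rank are within distance $d$ of each other in both directions, and*
- *each edge $(u,v)$ satisfies $\Pr[\rho_u>\rho_v]\le\lambda a(u,v)/d+O(n^{-8})$.*

*This takes $\tilde O(1)$ non-negative SSSP calls in the parallel, CONGEST, and quantum query models. In CONGEST it takes $\tilde O(\sqrt n+D)$ further rounds.*

A set of vertices of equal rank is a *cluster*. An edge with $\rho_u>\rho_v$ is *cut*.

**Definition 2.4.** An *SSSP reduction* is a randomized algorithm made of $\tilde O(1)$ steps of these three kinds.

The cited algorithms assume polynomially bounded weights, which suffices here. An oracle step with $O(L)$-bit weights reduces to $O(L)$ such calls by bit scaling [Gab85]. In a decomposition step, replace $a$ by $\min\{\lceil an^9/d\rceil,n^9+1\}$ and $d$ by $n^9$. Both guarantees survive this change.

We often use the following observation. If $\ell_\pi\ge0$ on a subgraph, then one oracle step computes $\min(\sigma_u+\ell(P))$ over all its walks $P$ from any $u$ to $v$. Indeed, this value equals $\pi_v+\min(\sigma_u-\pi_u+\ell_\pi(P))$.

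## 3 High Level Overview

The algorithms of [BNW22, ABC+24] decompose the graph into clusters, repair negative edges within and between clusters, and handle the few cut edges separately. Three obstacles arise for nonlinear edges.

**Obstacle 1: lengths depend on the answer.** The effective length $f_e(t)-t$ varies with the unknown value $t$. We keep a solution $z$ with $x^*\le z+2B$ and freeze all lengths at $z+B$. Since $f_e(t)-t$ is nonincreasing, the frozen lengths are safe below this midpoint and optimistic above it. This leaves a problem with constant lengths and a common floor, as in Definition 2.1. Even a weak approximate solution to that problem shrinks $B$. The outer loop is in the spirit of proximity scaling [HS90].

**Obstacle 2: negative cycles are part of the answer.** The frozen lengths may create many negative cycles, and we cannot afford to find them one at a time. We instead delete vertices that are provably low in every admissible vector. If a cluster contains a negative cycle, one of its vertices is at the floor, so the entire cluster is low. Cycles that are too long to fit in a cluster are exposed gradually by scaling.

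**Obstacle 3: the oracle does not see the floor.** Even in an acyclic graph, a walk may fall far below the floor and then climb again. Its total length then says little about its endpoint. However, if a walk is nearly the most negative walk in the graph, none of its suffixes is long, and its endpoint must be low. We delete such endpoints in layers. Merging clusters along a binary tree ensures that each merge needs only five layers.

Finally, convex constraints become 1-Lipschitz in logarithmic coordinates around an approximately feasible point. Theorem 1.1 then finds two such points that bracket an exact solution. Between them, the constraints can be replaced by difference constraints at a constant-factor loss in progress.

## 4 LocalPrice

This section uses the bottom-up algorithm of Fischer et al. [FHL+25]. We give the proof because we need it to succeed on each good component when other components contain negative cycles.

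Call a weakly connected component *sound* if it has no negative cycle under $\ell$.

**Lemma 4.1 (LocalPrice).** *Given integer lengths $\ell$, let $w=\ell^+-\lfloor\ell^-/2\rfloor$. There is an SSSP reduction that computes an integer price function $\pi$ such that, with high probability, $w_\pi\ge0$ on every sound component.*

### 4.1 Algorithm Overview

Let $M\ge1$ bound $|\ell|$, and put $h=4\lambda+2$.

For a subgraph and a price function $\psi$, compute *estimates* as follows. Start with $0$ at every vertex. Perform $h+1$ oracle steps on the edges with $w_\psi\ge0$, using the current estimates as labels. Between consecutive oracle steps, relax all edges once. This is the usual combination of Dijkstra and Bellman–Ford steps.

The estimate at $v$ lies in $[-(h+1)nM,0]$ and is the $w$-length of a walk ending at $v$. It is at most $w(P)$ for every walk $P$ ending at $v$ that has at most $h$ edges with $w_\psi<0$.

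Let $J=\lceil\log_2(nM)\rceil$ and $\Pi_{-1}=\{0\}$. For $j=0,\dots,J$, build a set $\Pi_j$ of price functions by repeating the following $\Theta(\log n)$ times, independently.

1. Decompose the graph under $\ell^+$ with $d=2^j$, obtaining ranks $\rho$.
2. In the subgraph of edges inside clusters, compute estimates for every $\psi\in\Pi_{j-1}$. Let $p$ be their coordinatewise minimum.
3. Add $p-(h+2)nM\rho$ to $\Pi_j$.

Finally, compute estimates in the whole graph for every $\psi\in\Pi_J$, and return their minimum. This takes $\tilde O(1)$ steps.

### 4.2 Analysis

*Proof of Lemma 4.1.* We show by induction that each price in $\Pi_j$ makes $w$ non-negative on those edges of sound components that its decomposition does not cut. The multiple of $\rho$ handles edges whose rank increases. It remains to show that, for a cluster $C$ in a sound component, $p_v$ is the minimum $w$-length of a walk in $C$ ending at $v$.

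Since $w\ge\ell$, this minimum is attained by a path $P$. We have $w(P)\le0$, so $\ell^+(P)\le\ell^-(P)/2$. Closing $P$ with a path of length at most $2^j$ gives $\ell^+(P)-\ell^-(P)+2^j\ge0$. Hence

$$\ell^-(P)\le2^{j+1}\qquad\text{and}\qquad\ell^+(P)\le2^j.$$

If $j=0$, then $P$ has at most two negative edges, and the zero price finds its length.

If $j>0$, then $P$ is independent of the decompositions at level $j-1$. Each of them cuts at most $2\lambda+1$ edges of $P$ in expectation, and so at most $h$ edges with probability at least $1/2$. With high probability one of them does. By induction, its price gives the estimate $w(P)$. A union bound over vertices, levels, and repetitions completes the induction.

The same argument applies to the final estimates, since every path has $\ell^+$-length at most $2^J$. On a sound component, $\pi_v$ is therefore the minimum $w$-length of a walk ending at $v$. This gives $w_\pi\ge0$ there. ∎

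## 5 TrimAndScale

Put $K=80\lambda$. The next lemma makes no assumption about cycles.

**Lemma 5.1 (TrimAndScale).** *Given integer lengths $\ell$ and an integer $\beta\ge1$, there is an SSSP reduction that computes $Z\subseteq V$ and $\phi:V\setminus Z\to\{-\beta,\dots,0\}$ such that, with high probability:*

1. *every edge of $G-Z$ satisfies $\ell_\phi(e)\ge-\ell^-(e)+\lfloor\ell^-(e)/K\rfloor$; and*
2. *every $4\beta$-admissible $q$ satisfies $q\le-\beta$ on $Z$ and $q\le\phi$ on $V\setminus Z$.*

### 5.1 Algorithm Overview

Initialize $Z$ to the heads of the edges with $\ell\le-\beta$. Put

$$w=\ell^+-\lfloor\ell^-/2\rfloor,\qquad g=\lfloor\ell^-/K\rfloor.$$

Perform $\Theta(\log n)$ *rounds*. Each round works in the current graph $H=G-Z$ and has four phases.

**Phase 0: Decompose.** Decompose $H$ under $\ell^+$ with $d=\beta$. Choose $J=O(\log n)$ so that all ranks are below $2^J$. For $0\le j\le J$, let $H_j$ consist of the vertices of $H$ and the uncut edges $(u,v)$ with $\lfloor\rho_u/2^j\rfloor=\lfloor\rho_v/2^j\rfloor$. Thus $H_0$ has the edges inside clusters, and $H_J$ has all uncut edges.

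**Phase 1: Remove bad clusters.** Run LocalPrice on $(H_0,\ell)$ to get $\pi$. Mark a vertex $v$ if either

- it is the head of an edge of $H_0$ with $w_\pi<0$, or
- it ends a walk of $w$-length at most $-4\beta$ that uses only edges of $H_0$ with $w_\pi\ge0$.

Let $X$ be the set of vertices at $\ell^+$-distance at most $\beta$ from a marked vertex in $H$.

**Phase 2: Merge and peel.** For $j=1,\dots,J$, and for $a=8,7,6,5,4$ in this order, add to $X$ every vertex that ends a walk of $w$-length at most $-a\beta$ in $H_j-X$.

**Phase 3: Delete.** Add to $Z$ every vertex at $\ell^+$-distance at most $\beta$ from $X$ in $H$.

After the last round, run LocalPrice on $G-Z$ with lengths $\ell^+-2g$. Use the result to compute $\phi_v$, the minimum $(\ell^+-g)$-length of a walk in $G-Z$ ending at $v$.

### 5.2 Analysis

Fix a $4\beta$-admissible vector $q$. Since $w\ge\ell$, it is also admissible for $w$. The initial vertices of $Z$ have $q\le-\beta$, and all remaining edges have $w\ge\ell>-\beta$.

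**Claim 5.2.** *After Phase 1, $q\le-2\beta$ on $X$. In $H_0-X$, every edge has $w_\pi\ge0$, and every walk has $w$-length greater than $-4\beta$.*

*Proof.* The cluster of a marked vertex contains a walk of $\ell$-length at most $-4\beta$. For the first kind of mark, Lemma 4.1 gives a negative cycle in the cluster, which we can repeat. For the second kind, use $\ell\le w$.

By Lemma 2.2(3), some vertex of this cluster has $q=-4\beta$. By Lemma 2.2(2), the marked vertex has $q\le-3\beta$, and so $q\le-2\beta$ on $X$.

The set $X$ contains every cluster that has a marked vertex. In the other clusters, the remaining assertions hold because no vertex was marked. ∎

It follows that, for a large enough $O(L)$-bit number $M'$, the price $\pi-M'\rho$ makes $w$ non-negative on $H_J-X$. Each operation of Phase 2 is therefore one oracle step.

**Claim 5.3.** *After iteration $j$ of Phase 2, every walk in $H_j-X$ has $w$-length greater than $-4\beta$. Every vertex added to $X$ in Phase 2 has $q\le-3\beta$.*

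*Proof.* Ranks do not decrease along a walk in $H_j$. Such a walk consists of at most two walks of $H_{j-1}$ and at most one edge between them. By induction, all walks in $H_j-X$ have length greater than $-9\beta$ at the start of iteration $j$.

Before the operation with parameter $a$, all walks thus have length greater than $-(a+1)\beta$. Afterwards, they have length greater than $-a\beta$.

Suppose this operation adds $v$, witnessed by a walk $P$. The length of a suffix of $P$ is $w(P)$ minus the length of a prefix. It is therefore less than $-a\beta+(a+1)\beta=\beta$. Lemma 2.2(1) gives

$$q_v\le\max\{-a\beta,\,-4\beta+\beta\}=-3\beta.\qquad∎$$

So $q\le-2\beta$ on $X$ throughout. By Lemma 2.2(2), every vertex that Phase 3 adds to $Z$ has $q\le-\beta$.

**Claim 5.4.** *With high probability, after the last round every walk $P$ in $G-Z$ satisfies $2g(P)\le\beta+\ell^+(P)$.*

*Proof.* Put $r=\beta/(4\lambda)$. Call $v$ *dangerous* if it ends a walk $P$ in $G-Z$ with $\ell^+(P)\le r$ and $w(P)\le-4\beta$.

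Fix such a walk at the start of a round. Whether an edge is cut depends only on its endpoints, and there are at most $n^2$ ordered pairs of vertices. So some edge of $P$ is cut with probability at most $\lambda r/\beta+O(n^{-6})\le1/2$.

If no edge is cut, then $P$ lies in $H_J$, and it meets $X$ by Claim 5.3. Phase 3 then deletes $v$. Deletions never create dangerous vertices. Hence, with high probability, none remains after the last round.

Now let $P$ be any walk in $G-Z$. Split it greedily into maximal pieces of $\ell^+$-length at most $r$, omitting the positive edge that follows each piece. There are at most $1+\ell^+(P)/r$ pieces. On each piece, the values $\lfloor\ell^-/2\rfloor$ sum to at most $4\beta+r\le5\beta$. Since $40\lambda g\le\lfloor\ell^-/2\rfloor$, we get

$$40\lambda\,g(P)\le5\beta\bigl(1+\ell^+(P)/r\bigr)=5\beta+20\lambda\,\ell^+(P).$$

Dividing by $20\lambda$ proves the claim. ∎

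*Proof of Lemma 5.1.* By Claim 5.4, the lengths $\ell^+-2g$ have no negative cycle in $G-Z$. The final call to LocalPrice thus makes $\ell^+-g$ non-negative, and one oracle step computes $\phi$. The claim also gives $\phi\ge-\beta$. The triangle inequality $\phi_v\le\phi_u+\ell^+(e)-g(e)$ is item 1.

We have shown that $q\le-\beta$ on $Z$. For $v\notin Z$, take a walk attaining $\phi_v$. Under $\ell^+-g$, its prefixes have length at least $-\beta$, so its suffixes have length at most $\beta$. Since $\ell^+-g\ge\ell$, Lemma 2.2(1) gives $q_v\le\max\{\phi_v,-3\beta\}=\phi_v$. ∎

## 6 FloorSP

We now construct an admissible vector. The constant vector $-B$ is admissible and is at most $B$ below every other admissible vector. We only need to improve on this slightly.

**Lemma 6.1 (FloorSP).** *There is an integer $R=O(KL)$ with the following property. Given $O(L)$-bit integer lengths $\ell$ and an integer $\beta\ge1$, put $B=(R+4)\beta$. There is an SSSP reduction that, with high probability, computes a $B$-admissible integer vector $d$ such that every $B$-admissible $q$ satisfies*

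$$q\le d+B-\beta.$$

*Proof.* Multiply $\ell$ and $\beta$ by $N=nK$. The vector we construct will consist of multiples of $N$, so this scaling can be undone.

**Scaling.** Start with $\Phi=0$ and $Z=\emptyset$. Repeat the following $R$ times. Run TrimAndScale on $G-Z$ with lengths $\ell_\Phi$ and parameter $\beta$. Add its deleted vertices to $Z$, and add its price function to $\Phi$. Throughout, $-R\beta\le\Phi\le0$.

Fix a $B$-admissible $q$. We claim that $q\le\Phi$ outside $Z$ and $q\le-\beta$ on $Z$ at all times. Suppose this holds before an iteration, and put $q'=\max\{q-\Phi,-4\beta\}\le0$ on $V\setminus Z$. Every surviving edge $e=(u,v)$ satisfies

$$q_v-\Phi_v\le\max\{-B-\Phi_v,\;q_u-\Phi_u+\ell_\Phi(e)\}\le\max\{-4\beta,\;q'_u+\ell_\Phi(e)\}.$$

So $q'$ is $4\beta$-admissible for $\ell_\Phi$. Lemma 5.1(2) now gives both assertions after the iteration.

By Lemma 5.1(1), the negative part of a surviving edge never grows. While it is at least $K$, each iteration multiplies it by at most $1-1/(2K)$. So for a suitable $R=O(KL)$, we end with $\ell_\Phi>-K$ on $G-Z$.

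Every simple cycle in $G-Z$ now has $\ell$-length greater than $-N$, and every path has $\ell$-length greater than $-N-R\beta$. These lengths and $\beta$ are multiples of $N$. Hence there is no negative cycle, and

$$\ell(P)\ge-R\beta\qquad\text{for every walk }P\text{ in }G-Z.\tag{1}$$

**Output.** For $u\notin Z$, let $\sigma_u$ be the minimum of $0$ and the values $-B+\ell^+(e)$ over edges $e$ from $Z$ to $u$. Define

$$D_v=\min\{\sigma_u+\ell(P):P\text{ is a walk in }G-Z\text{ from some }u\text{ to }v\}.$$

One oracle step with lengths $\ell+K$ and price $\Phi$ overestimates $D_v$ by less than $N$. Rounding down to a multiple of $N$ recovers $D_v$. Set $d=-B$ on $Z$ and $d=\max\{-B,D\}$ elsewhere.

The vector $d$ is admissible. Edges into $Z$ are satisfied trivially. Edges leaving $Z$ are satisfied by the choice of $\sigma$. The remaining edges satisfy $D_v\le D_u+\ell(e)\le d_u+\ell(e)$.

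**Comparison with $q$.** On $Z$ we have $q\le-\beta=d+B-\beta$. For $u\notin Z$ we have

$$q_u\le\sigma_u+B-\beta.\tag{2}$$

This is clear if $\sigma_u=0$. Otherwise, the edge $e$ defining $\sigma_u$ gives $q_u\le-\beta+\ell^+(e)$, which is (2).

Let a walk $P$ from $u$ attain $D_v$. By (2), $q_u+\ell(P)\le D_v+B-\beta$. By (1) and $\sigma_u\ge-B$, each suffix $S$ of $P$ satisfies

$$-B+\ell(S)\le\sigma_u+\ell(P)+R\beta\le D_v+B-\beta.$$

Lemma 2.2(1) gives $q_v\le D_v+B-\beta\le d_v+B-\beta$. ∎

## 7 The Outer Shell

### 7.1 Algorithm Overview

Put $\Gamma=(2R+8)^2$ and $S=\Gamma\lceil1/\delta\rceil$. Extend each $f_e$ constantly beyond $U$, and rescale it to $F_e(t)=Sf_e(t/S)$.

For integer $t$, we can compute an integer $\tilde F_e(t)\in[F_e(t),F_e(t)+\xi]$ with $\xi=2$. For integral systems we take $\delta=1$. Their slopes are $0$ or $1$, so $F_e(t)$ is itself an integer, and we take $\xi=0$.

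Start with $z=0$ and $\beta=SU$. While $\beta\ge2R+8$, do the following.

1. Put $B=(R+4)\beta$ and $\ell(e)=\tilde F_e(z_u+B)-(z_v+B)$ for each $e=(u,v)$.
2. Run FloorSP to obtain $d$.
3. Replace $z$ by $z'=z+B+d$, and replace $\beta$ by $\beta-\lfloor\beta/(2R+8)\rfloor$.

Return $x=\min\{z/S,U\}$. For integral systems, return $\lceil x\rceil$.

There are $O(RL)$ iterations. All numbers are bounded by a polynomial in $R$, $L$, and $U/\delta$, so a single choice of $R=O(KL)$ serves every call.

### 7.2 Analysis

*Proof of Theorem 1.1.* Write $X=Sx^*$. We maintain two invariants:

$$z_v\le F_e(z_u)+\xi\quad\text{for all }e=(u,v),\qquad\text{and}\qquad X\le z+2B.$$

Both hold initially.

For the first invariant, note that $z'\ge z$. If $d_v=-B$, then $z'_v=z_v$, and monotonicity preserves the inequality. Otherwise $d_v\le d_u+\ell(e)$. Since $d_u\le0$ and $F_e$ is 1-Lipschitz,

$$z'_v\le\tilde F_e(z_u+B)+d_u\le F_e(z_u+B+d_u)+\xi=F_e(z'_u)+\xi.$$

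For the second invariant, put $q=\max\{-B,\,X-z-2B\}\in[-B,0]^V$. Then $X_u\le(z_u+B)+(B+q_u)$ and $B+q_u\ge0$. Therefore

$$X_v\le F_e(X_u)\le F_e(z_u+B)+B+q_u\le z_v+2B+q_u+\ell(e).$$

So $q$ is $B$-admissible. Lemma 6.1 gives

$$X-z'\le B+q-d\le2B-\beta.$$

The new value of $2B$ is at least $2B-\beta$, so the invariant is preserved.

At termination $2B<\Gamma$. Hence $x>x^*-\delta$, and each constraint is violated by at most $\xi/S\le\delta$. Truncating at $U$ preserves both properties.

In the integral case, $x$ is an exact solution, so $x^*-1<x\le x^*$. Integral functions satisfy $\lceil f_e(t)\rceil=f_e(\lceil t\rceil)$. Thus $\lceil x^*\rceil$ is a solution, and so $x^*$ is an integer vector. It follows that $\lceil x\rceil=x^*$. ∎

### 7.3 Applications

*Proof of Corollary 1.4.* (1) Let $w$ be the weights and $c$ the credits. A finite credit is attained by a simple path followed by a repeated simple cycle of non-negative weight, since memoryless strategies suffice [BFLMS08]. On such a walk, only prefixes with fewer than $n$ edges matter.

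Put $w'=(n+1)w+1$, and let $c'$ be the credits for $w'$. Non-negative simple cycles become positive, and negative ones stay negative. Hence $c=\lceil c'/(n+1)\rceil$. With $W'=(n+1)W+1$, every finite $c'_v$ is at most $nW'$.

Put $U=(2n+1)W'$. For each edge $(v,u)$, impose

$$x_v\le\min\{U,\max\{0,x_u-w'(v,u)\}\}.$$

This is an integral Lipschitz system on the reversed graph.

If $c'_v$ is finite, compose these inequalities along a prefix $P$ of an optimal walk of the above form. This gives $x^*_v\le\max\{c'_v,U-w'(P)\}$. As $w'(P)$ tends to infinity, we get $x^*_v\le c'_v$.

If $c'_v$ is infinite, no positive cycle is reachable from $v$. The maximum weight $\mu_v$ of a walk from $v$ is then at most $nW'$. Define $y_v=c'_v$ for finite credits and $y_v=U-\mu_v$ otherwise. We check that $y$ satisfies the constraint of each edge $(v,u)$.

- If both credits are finite, the constraint follows from the definition of credit.
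- If $c'_v$ is infinite, then so is $c'_u$, and $\mu_v\ge\mu_u+w'(v,u)$.
- If only $c'_u$ is infinite, then $y_u-w'(v,u)\ge nW'\ge y_v$.

Thus $x^*\ge y$. So $x^*_v=c'_v$ when the credit is finite, and $x^*_v>nW'$ otherwise.

(2) An action from $v$ to $u$ with cost $c$ and discount $\gamma$ gives the constraint $x_v\le c+\gamma(x_u-W^2)+W^2$ on $[0,2W^2]$. The greatest solution is the optimal value vector shifted by $W^2$. By contraction, a vector that violates each constraint by at most $\delta$ exceeds it by at most $\delta W$. Take $\delta=\varepsilon/W$. ∎

## 8 Two-Variable Convex Constraints

### 8.1 Reduction to Monotone Constraints

We use the standard doubling of variables (see [HMNT93]). Assume that every variable occurs in a constraint and that every set $C$ is nonempty. Create vertices $+i$ and $-i$, representing $x_i$ and $-x_i$.

List each constraint in both orders of its variables. For each listed constraint $(x_i,x_j)\in C$ and signs $\sigma,\tau$, add an edge $e$ from $\sigma i$ to $\tau j$ with the set

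$$K_e=\{(s,t):s\ge\sigma p\text{ and }t\le\tau p'\text{ for some }(p,p')\in C\}.$$

This set is closed and convex. Membership in it is preserved by increasing $s$ or decreasing $t$, and is decided by one rectangle test.

Call a vector $y$ on these vertices *$\eta$-feasible* if $(y_u+\eta,\,y_v-\eta)\in K_e$ for all $e=(u,v)$. We use the following immediate facts.

- The zero vector is 1-feasible.
- An $\eta$-feasible vector has $|y|\le1+\eta$.
- Moving each coordinate by at most $s$ leaves it $(\eta+s)$-feasible.
- A solution of the original system gives a 0-feasible vector.

**Lemma 8.1.** *If $y$ is $\varepsilon$-feasible, then $x_i=(y_{+i}-y_{-i})/2$ is within $\varepsilon$ of every constraint.*

*Proof.* Fix a constraint $C$ and signs $\sigma,\tau$. The edges $(\sigma i,\tau j)$ and $(-\tau j,-\sigma i)$ each supply a point of $C$. Their average $(p,p')\in C$ satisfies $\sigma p\le\sigma x_i+\varepsilon$ and $\tau p'\ge\tau x_j-\varepsilon$.

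For any $(\alpha,\alpha')$, a suitable choice of signs therefore gives a point of $C$ with

$$\alpha p+\alpha'p'\ge\alpha x_i+\alpha'x_j-\varepsilon(|\alpha|+|\alpha'|).$$

So no line strictly separates $C$ from the square $(x_i,x_j)+[-\varepsilon,\varepsilon]^2$, and the two sets meet. ∎

### 8.2 Improving a Feasible Point

In the next two lemmas, $0<\eta\le1$, $\delta=\eta/100$, and $\eta_1=\eta+4\delta$.

The first lemma uses a fact familiar from nonlinear Perron–Frobenius theory [LN12]: a non-negative, nondecreasing, concave map is 1-Lipschitz in logarithmic coordinates.

**Lemma 8.2 (Expand).** *Given an $\eta$-feasible $y$, two calls to Theorem 1.1 yield $\eta_1$-feasible vectors $\underline y\le y-\delta$ and $\overline y\ge y+\delta$ such that every 0-feasible $y^*$ satisfies $\underline y\le y^*\le\overline y$.*

*Proof.* For $e=(u,v)$ and $s\ge0$, define

$$g_e(s)=\max\{s'\le4:(y_u+s+\eta,\;y_v+s'-\eta)\in K_e\}.$$

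This function is nondecreasing and concave, and $g_e(0)\ge0$. Hence $g_e(cs)\le cg_e(s)$ for $c\ge1$. It follows that

$$f_e(t)=\ln\bigl(\max\{\delta,g_e(\delta\exp(t))\}/\delta\bigr)$$

defines a Lipschitz system with $U=\lceil\ln(4/\delta)\rceil$. We can evaluate it by binary search.

Let $y^*$ be 0-feasible, and put $s^*=\max\{\delta,y^*-y\}\le3$. Then $y^*_v-y_v\le g_e(s^*_u)$, so $\ln(s^*/\delta)$ is a solution of this system.

Apply Theorem 1.1 with accuracy $\delta/10$ to obtain $t$, and put $s=\delta\exp(t+\delta/10)$. Then $s\ge\delta$, $s\ge s^*$, and

$$s_v\le\exp(\delta/5)\max\{\delta,g_e(s_u)\}\le g_e(s_u)+2\delta.$$

So $y+s$ is $(\eta+2\delta)$-feasible. Choose $\overline y$ between $y+s$ and $y+s+2\delta$, with coordinates that are multiples of $\delta$.

To obtain $\underline y$, apply the same construction to $-y$, with all edges reversed and each $K_e$ replaced by $\{(s,t):(-t,-s)\in K_e\}$. Then negate the result. ∎

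**Lemma 8.3 (Center).** *Suppose a 0-feasible $y^*$ exists. Given the vectors of Lemma 8.2, one call to Theorem 1.1 yields a $(15\eta/16)$-feasible vector.*

*Proof.* Put $c=(\overline y+\underline y)/2$ and $r=(\overline y-\underline y)/2$, so $\delta\le r\le3$. For $e=(u,v)$, define

$$A_e=\{(s,t):(c_u+sr_u+\eta_1,\;c_v+tr_v-\eta_1)\in K_e\}.$$

This convex set contains $(1,1)$ and $(-1,-1)$, and so the segment between them. Let $a_e=\max\{a\le100:(0,a)\in A_e\}$. We can approximate it by binary search.

Write $y^*_v=c_v+t^*_vr_v$ with $|t^*|\le1$. Then $(t^*_u,\,t^*_v+\eta_1/r_v)\in A_e$. Averaging this point with $(-t^*_u,-t^*_u)$ shows that

$$\Bigl(0,\ \tfrac12(t^*_v-t^*_u+\eta_1/r_v)\Bigr)\in A_e.$$

The second coordinate is at most $53$, so it is at most $a_e$. Hence $t^*$ satisfies the difference constraints

$$t^*_v\le t^*_u+2a_e-\eta_1/r_v.$$

Apply Theorem 1.1 with $U=3$ and accuracy $\delta$ to the functions $\theta\mapsto\theta+2a_e-\eta_1/r_v$, truncated to $[0,3]$. The vector $t^*+2\ge1$ is a solution. So the output $\theta$ satisfies $\theta\ge1-\delta>\delta$, and truncation at $0$ plays no role in its guarantee. Thus $t=\theta-2$ satisfies $|t|\le2$ and

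$$t_v\le t_u+2a_e-\eta_1/r_v+\delta.$$

Averaging $(0,a_e)$ with $(t_u/2,t_u/2)$ gives $(t_u/4,\,t_u/4+a_e/2)\in A_e$. Lowering the second coordinate gives

$$\bigl(t_u/4,\ t_v/4+\eta_1/(4r_v)-\delta/4\bigr)\in A_e.$$

Put $y'_v=c_v+t_vr_v/4+\eta_1/8$. By the definition of $A_e$ and $r_v\le3$,

$$(y'_u+7\eta_1/8,\ \ y'_v-7\eta_1/8-\delta)\in K_e.$$

Round $y'$ to multiples of $\delta$. The result is feasible with parameter $7\eta_1/8+2\delta=0.93\eta\le15\eta/16$. ∎

*Proof of Theorem 1.2.* Start with $y=0$ and $\eta=1$. Apply Expand and Center, and multiply $\eta$ by $15/16$. Check by local steps that the new vector is $\eta$-feasible, and report infeasibility if it is not. Repeat until $\eta\le\varepsilon$, which takes $O(L)$ iterations.

If the system is feasible, all checks pass with high probability. Whenever they pass, Lemma 8.1 gives the output. Truncating it to $[-1,1]^n$ does not increase its distance from any constraint. ∎

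## 9 Implementation in Various Models

*Proof of Theorem 1.3.* Decomposition steps are covered by Lemma 2.3. It remains to implement local steps and oracle steps.

**Parallel.** Evaluating an edge rule and taking minima costs $\tilde O(m)$ work and $\tilde O(1)$ span. An oracle step costs $\tilde O(m)$ work and $\tilde O(n^{1/2+o(1)})$ span [CF23, RHM+23].

**Distributed.** Each constraint is known to its endpoints. Neighbors exchange their states in $\tilde O(1)$ rounds, after which both can evaluate an edge rule. Among parallel edges, an oracle step needs only the shortest. A global minimum takes $\tilde O(D)$ rounds.

Non-negative SSSP from a virtual source takes $\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$ rounds [RHM+23; ABC+24, Section 4.4]. Deleted edges receive a prohibitively large weight and remain available for communication. For Theorem 1.2, each node simulates its two copies, joined by a communication link. This has constant overhead and gives hop-diameter $O(D)$.

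**Quantum.** A query returns a specified entry of a variable's list of constraints. The vertex states are stored classically. Every edge length in our algorithms is an edge rule, so it can be evaluated in superposition with $\tilde O(1)$ queries. No list of edges is ever written down.

By quantum minimum finding [DH96], a local step takes $\tilde O(\sum_v\sqrt{\deg v})=\tilde O(\sqrt{mn})$ queries. An oracle step takes $\tilde O(\sqrt{mn})$ queries [DHHM06]. ∎

**Open Problems.** We have not optimized the logarithmic factors, and their exponent is large. Our reductions are also randomized and weakly polynomial. Can minimum initial credits be computed in strongly polynomial near-linear time? Does single-source routing with a bounded battery and energy-gaining cycles, whose edge functions are discontinuous, also reduce to non-negative SSSP?
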